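# Coverage of the Ordered Dantzig Selector for Every Design and a Convex Simes Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that the constraint set of the ordered Dantzig selector (ODS), with unmodified Benjamini–Hochberg weights at level $q$, contains the true regression vector with probability at least $1-q$. This holds for every design with normalized columns, in every dimension, and for every $q\in(0,1)$. Equivalently, the convex hull of the acceptance region of the two-sided Simes test has probability at least $1-q$ under every Gaussian correlation matrix. To our knowledge, the best earlier dimension-free bound was $1-eq$. As applications, we obtain a design-free tuning rule for generalized Dantzig selectors with symmetric norms, finite-sample error bounds for the ODS, and an improvement of Holm's procedure under unknown Gaussian correlation.

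## 1 INTRODUCTION

The Dantzig selector (Candès and Tao, 2007) minimizes the $\ell_1$-norm over the vectors whose residual has small correlation with every column of the design. Its analysis starts from the fact that the true parameter is feasible with high probability, whatever the design may be. Lee, Brzyski and Bogdan (2016) introduced a version based on the ordered $\ell_1$-norm. Consider the model $\mathbf y=\mathbf X\mathbf w^*+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_n)$ and the columns of $\mathbf X\in\mathbb R^{n\times p}$ have norm at most one. Their ordered Dantzig selector solves

$$
\text{(ODS)}\qquad \min_{\mathbf w}\ J_\lambda(\mathbf w):=\sum_{j=1}^p\lambda_j|w|_{(j)}\quad\text{s.t.}\quad J_\lambda^D\big(\mathbf X^T(\mathbf y-\mathbf X\mathbf w)\big)\le1. \tag{1}
$$

Here $|w|_{(1)}\ge\dots\ge|w|_{(p)}$, $J_\lambda^D$ is the dual norm, and the weights are the Benjamini–Hochberg (BH) thresholds

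$$
\lambda_j=\Phi^{-1}\Big(1-\frac{jq}{2p}\Big),\qquad 0<q<1. \tag{2}
$$

Lee et al. proved that the ODS controls the false discovery rate (FDR) when $\mathbf X^T\mathbf X=\mathbf I_p$, by identifying it with SLOPE (Bogdan et al., 2015).

We ask what the level $q$ guarantees for other designs: *is $\mathbf w^*$ always feasible in (1) with probability at least $1-q$?* For the original Dantzig selector with threshold $\lambda_1$, this is the union bound. The ODS keeps that constraint, on which the union bound already spends all of $q$, and adds exponentially many others.

Existing analyses of the ordered $\ell_1$-norm avoid the issue by enlarging the weights. Su and Candès (2016) and Kos and Bogdan (2020) multiply (2) by a constant greater than one, and their results beyond orthogonality concern i.i.d. Gaussian designs. Bellec, Lecué and Tsybakov (2018) allow general designs, but take $\lambda_j=A\sqrt{\log(2p/j)}$ with $A>4+\sqrt2$.

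In this paper, we answer the question affirmatively, with no change to the weights and no condition on the correlations between columns. The proof bounds the indicator of infeasibility by the divergence of a vector field, whose expectation is controlled by Anderson's inequality.

We write $\varphi$ for the standard normal density, $\bar\Phi=1-\Phi$, and $\Lambda_k=\lambda_1+\dots+\lambda_k$. The noise variance is assumed known and is scaled to one.

## 2 CONVEX SIMES FORMULATION

### 2.1 Coverage of the Constraint Set

The unit ball of $J_\lambda^D$ is

$$
C_\lambda=\Big\{\mathbf z\in\mathbb R^p:\ \sum_{j\le k}|z|_{(j)}\le\Lambda_k\ \text{ for }k=1,\dots,p\Big\}.
$$

Its support function is $J_\lambda$, so it is the convex hull of the signed permutations of $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_p)$.

**Theorem 1.** *Let $\mathbf Z\in\mathbb R^p$ be a centered Gaussian vector with variances at most one and arbitrary correlations. For every $q\in(0,1)$, the weights (2) satisfy*

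$$
\mathbb P(\mathbf Z\in C_\lambda)\ge1-q .
$$

*In particular, taking $\mathbf Z=\mathbf X^T\boldsymbol\xi$, the vector $\mathbf w^*$ is feasible in (1) with probability at least $1-q$.*

The proof is completed in Section 3.1. The bound is an equality for $p=1$. For independent standard coordinates, the constraint $k=1$ alone fails with probability at least $1-e^{-q}$. Hence in no dimension can $q$ be replaced by a smaller constant multiple of $q$.

The test of Simes (1986) accepts the global null on the set $\{\mathbf z:|z|_{(j)}\le\lambda_j\text{ for all }j\}$, up to its boundary. This set lies in $C_\lambda$ and contains every signed permutation of $\boldsymbol\lambda$. Its convex hull is therefore exactly $C_\lambda$.

### 2.2 Reformulation

Increasing the magnitudes of coordinates cannot bring a vector into $C_\lambda$, so we may assume unit variances. Put

$$
N=p/q,\qquad \lambda(r)=\bar\Phi^{-1}\Big(\frac r{2N}\Big),\qquad R_i=2N\bar\Phi(|Z_i|).
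$$

Then $\lambda(j)=\lambda_j$, $|Z_i|=\lambda(R_i)$, and each $R_i$ is uniform on $(0,N]$. Let $\mathbf Z_{-i}$ denote $\mathbf Z$ without its $i$th coordinate.

**Lemma 1.** *Let $u:(0,N]\times\mathbb R^{p-1}\to[0,1]$ be Borel and nondecreasing in its first argument. Suppose that every set $\{\mathbf z':u(r,\mathbf z')>a\}$ is convex and symmetric about the origin. Then, with $\partial_r$ denoting the lower right derivative,*

$$
\mathbb E\,\partial_ru(R_i,\mathbf Z_{-i})\le1/N .
$$

*Proof.* Write $\mathbf Z_{-i}=Z_i\mathbf v+\mathbf W$, with $\mathbf W$ centered Gaussian and independent of $Z_i$. The theorem of Anderson (1955) states that $\mathbb P(z\mathbf v+\mathbf W\in C)$ is even in $z$ and nonincreasing in $|z|$ for every symmetric convex set $C$. Consequently

$$
F(r,r'):=\mathbb E\,u(r,\lambda(r')\mathbf v+\mathbf W)=\mathbb E[u(r,\mathbf Z_{-i})\mid R_i=r']
$$

is nondecreasing in $r'$. For $0<\varepsilon<N$,

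$$
\begin{aligned}
\mathbb E\big[u(R_i+\varepsilon,\mathbf Z_{-i})-u(R_i,\mathbf Z_{-i});\,R_i\le N-\varepsilon\big]
&=\frac1N\int_0^{N-\varepsilon}\big(F(r+\varepsilon,r)-F(r,r)\big)\,dr\\
&\le\frac1N\int_0^{N-\varepsilon}\big(F(r+\varepsilon,r+\varepsilon)-F(r,r)\big)\,dr\le\frac\varepsilon N .
\end{aligned}
$$

Divide by $\varepsilon$ and apply Fatou's lemma. ∎

Since $p/N=q$, it now suffices to find functions $u_1,\dots,u_p$ of this kind whose derivatives sum to at least one outside $C_\lambda$.

### 2.3 Related Works

The Simes test is valid under independence, under total positivity (Sarkar, 1998), and under positive regression dependence (Benjamini and Yekutieli, 2001). In those cases Theorem 1 follows. Validity for two-sided Gaussian statistics with an arbitrary correlation matrix is an open problem, which Zhang (2026) settles for further classes of matrices. The stronger conjecture that the BH procedure always controls the FDR for such statistics is false (Dobriban, 2026; Lei, 2026).

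The closest result is due to Wei (2026, Corollary 3.2), who bounds the size of the Simes test by $eq$ for every Gaussian correlation matrix. This gives $\mathbb P(\mathbf Z\notin C_\lambda)\le eq$. Wei deduces it from a maximal inequality for logarithmic averages of the empirical distribution of the p-values. The simplest case of our kernel below produces averages of that type. Tests under arbitrary Gaussian correlation have also been built from Royen's correlation inequality (Jin, Ke and Wang, 2026; Ramdas, 2026).

Lemma 1 adapts the conditioning argument of Benjamini and Yekutieli, using Anderson's theorem as Šidák (1967) did. Our main new step is to let the scale of the kernel move with the test statistic along a differential equation. This motion adds a positive term to the divergence, which is enough to reach the nominal level.

## 3 CONSTRUCTION

For a continuous nondecreasing function $\mu$ on $(0,\infty)$ that equals one on $(0,1]$, define

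$$
T(t)=\int_0^t\mu(x)\,dx,\qquad c(t)=\frac{t\mu(t)}{T(t)},\qquad \chi(r)=\int_r^1\frac{\mu(x)}x\,dx,\qquad g(z)=\chi\big(2N\bar\Phi(z)\big).
$$

We call $\mu$ a *profile* if $c$ is nondecreasing and $g$ is convex on $[0,\infty)$. For example, $\mu\equiv1$ is a profile, because then $\chi(r)=-\log r$ and $\bar\Phi$ is log-concave. For any profile, $g$ is strictly increasing, and

$$
S_k=\sum_{j\le k}g(|Z|_{(j)})
$$

is a convex function of $\mathbf Z$, invariant under sign changes. It equals the sum of $\chi(R_i)$ over the $k$ smallest $R_i$.

Our kernel is

$$
U(r,t)=\frac1{T(t)}\int_0^{\min(r,t)}\big(\chi(x)-\chi(t)\big)\,dx,\qquad U(r,0):=1 .
$$

**Lemma 2.** *We have $0\le U\le1$, and for $r,t>0$,*

$$
\partial_rU=\frac{(\chi(r)-\chi(t))_+}{T(t)},\qquad -t\,\partial_tU\ge r\,\partial_rU\ge0 .
$$

*Proof.* The formula for $\partial_rU$ is immediate. Integration by parts gives $U=1$ for $r\ge t$, and

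$$
U=\frac{T(r)+r(\chi(r)-\chi(t))}{T(t)}\qquad\text{for }r\le t .
$$

The derivative of $T(x)/x+\chi(x)$ is $-\mu(x)/(xc(x))$. Hence, for $r\le t$,

$$
-t\,\partial_tU=\frac{rc(t)}{T(t)}\Big[\frac{T(r)}r+\chi(r)-\frac{T(t)}t-\chi(t)\Big]
=\frac r{T(t)}\int_r^t\frac{c(t)}{c(x)}\,\frac{\mu(x)}x\,dx .
$$

The claim follows from $c(t)\ge c(x)$. ∎

We next specify how the scale $t$ moves. Fix $k\ge2$ and a threshold $b>k\chi(k)$, and let $t_0<k$ solve $k\chi(t_0)=b$. Consider the initial value problem

$$
tS'(t)=\frac{S(t)-k\chi(t)}{\Delta(t)},\qquad \Delta(t):=T(t)-S(t)+k\chi(t),\qquad S(t_0)=b . \tag{3}
$$

We call $\Delta$ the *deficit*. It starts at $T(t_0)>0$. While it stays positive, the solution exists and is strictly increasing, since $S-k\chi$ starts at zero and $\chi$ is strictly decreasing. We say that $b$ is *admissible for $k$* if the deficit reaches zero at a finite time $t_*$.

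In that case, let $\tau_k$ be the inverse function of $S$ on $(b,S(t_*))$, continued by the constant $t_*$ on $[S(t_*),\infty)$. By (3), for all $s>b$ other than $S(t_*)$,

$$
\big(s-k\chi(\tau_k(s))\big)\Big(1+\frac{\tau_k'(s)}{\tau_k(s)}\Big)\ge T(\tau_k(s)). \tag{4}
$$

**Theorem 2.** *Fix a profile. Let $b_1=0$, and let $b_k$ be admissible for $k$ when $2\le k\le p$. Then*

$$
\mathbb P(S_k>b_k\text{ for some }k\le p)\le q .
$$

*Proof.* The event is an open set of values of $\mathbf Z$. Replacing the correlation matrix $\Sigma$ by $(1-\varepsilon)\Sigma+\varepsilon\mathbf I_p$ and using the portmanteau theorem, we may assume that $(R_1,\dots,R_p)$ has a density.

Set $\tau_k(s)=0$ for $s\le b_k$, and define

$$
\tau=\max\{0,\tau_2(S_2),\dots,\tau_p(S_p)\},\qquad u_i=\min\{R_i,\,U(R_i,\tau)\}.
$$

Each $\tau_k$ is nondecreasing. So the sublevel sets of $\tau$ are convex and invariant under sign changes of $\mathbf Z$, and $\tau$ is nonincreasing in each $R_i$. By Lemma 2, each $u_i$ satisfies the hypotheses of Lemma 1.

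By monotonicity, the partial derivative $\partial_iu_i$ with respect to $R_i$ exists almost everywhere and is nonnegative. Lemma 1 gives $\mathbb E\sum_i\partial_iu_i\le q$.

It remains to show that $\sum_i\partial_iu_i\ge1$ almost everywhere on the event. We discard the null set where one of these derivatives does not exist, two of the $R_i$ coincide, or some $S_k$ is at the corner of $\tau_k$.

If $u_i=R_i$ for some $i$, then $\partial_iu_i=1$, because $u_i\le R_i$ everywhere. This covers the case where only the first threshold is exceeded, since then $\tau=0$ and $\min_iR_i<1$.

Otherwise $\tau>0$ and $u_i=U(R_i,\tau)$ for all $i$. Choose $k$ with $\tau=\tau_k(S_k)$. The inequality $u_i\le U(R_i,\tau_k(S_k))$ holds everywhere, with equality at our point, so the two sides have the same derivative there. If $R_i$ is among the $k$ smallest values, Lemma 2 and $\mu\ge1$ give

$$
\partial_iu_i=\partial_rU-\partial_tU\cdot\tau_k'\cdot\frac{\mu(R_i)}{R_i}
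\ge\frac{\chi(R_i)-\chi(\tau)}{T(\tau)}\Big(1+\frac{\tau_k'}{\tau}\Big).
$$

Summing over these $k$ indices and applying (4) finishes the proof. ∎

Only one value of $k$ is used at each point, which is why no union bound over $k$ appears. The derivative term in (4) is also needed. For $\mu\equiv1$, a constant scale would cover only the case where the product of the $k$ smallest $R_i$ is below $(k/e)^k$. The BH thresholds correspond to the product $k!$.

### 3.1 Admissible Thresholds

**Theorem 3.** *For every $p$ and $q\in(0,1)$, there are a profile and admissible thresholds satisfying $b_k\le k\,g(\Lambda_k/k)$ for $2\le k\le p$.*

The proof is given in the Appendix. For $N\ge10$ we take a profile for which $g$ is affine on $[0,\lambda_1]$. For $N<10$ the profile $\mu\equiv1$ suffices.

*Proof of Theorem 1.* Use the profile and thresholds of Theorem 3, and note that $b_1=0=g(\lambda_1)$. If $\mathbf Z\notin C_\lambda$, then $\sum_{j\le k}|Z|_{(j)}>\Lambda_k$ for some $k$. Jensen's inequality gives $S_k>k\,g(\Lambda_k/k)\ge b_k$. By Theorem 2, this has probability at most $q$. ∎

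## 4 INFERENCE WITH THE ORDERED $\ell_1$-NORM

### 4.1 Generalized and Ordered Dantzig Selectors

Call a function *symmetric* if it is invariant under permutations and sign changes of the coordinates. A symmetric convex function attains its maximum over $C_\lambda$ at $\boldsymbol\lambda$, so Theorem 1 has the following form.

**Corollary 1.** *With probability at least $1-q$, we have $f(\mathbf Z)\le f(\boldsymbol\lambda)$ simultaneously for all symmetric convex functions $f$.*

Thus, for any symmetric norm $\mathcal G$, the constraint

$$
\mathcal G^D\big(\mathbf X^T(\mathbf y-\mathbf X\mathbf w)\big)\le\mathcal G^D(\boldsymbol\lambda)
$$

makes $\mathbf w^*$ feasible for the generalized Dantzig selector of Chatterjee, Chen and Banerjee (2014) with probability at least $1-q$. The radius does not depend on the design, and the norm may be chosen after seeing the data.

**Corollary 2.** *Let $\mathbf X$ be any design with columns of norm at most one.*

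*(a) If $\mathbf w^*=0$, both the ODS and SLOPE with weights (2) have FDR at most $q$.*

*(b) Suppose that $\mathbf w^*$ has $s\ge1$ nonzero entries, and put*

$$
L^2=\sum_{j\le s}\lambda_j^2\le2s\log\frac{ep}{qs},\qquad \gamma=\min\{\|\mathbf X\mathbf v\|:\ \|\mathbf v\|=1,\ J_\lambda(\mathbf v)\le2L\}.
$$

*If $\gamma>0$, then with probability at least $1-q$ every solution $\hat{\mathbf w}$ of (1) satisfies*

$$
\|\mathbf X(\hat{\mathbf w}-\mathbf w^*)\|\le4L/\gamma,\qquad \|\hat{\mathbf w}-\mathbf w^*\|\le4L/\gamma^2 .
$$

*Proof.* Both estimators vanish when $\mathbf X^T\mathbf y\in C_\lambda$, which gives (a).

The bound on $L$ follows from $2\bar\Phi(z)\le e^{-z^2/2}$. The rest is the usual cone argument, as in Bellec et al. (2018). Suppose that $\mathbf w^*$ is feasible, and let $\mathbf v=\hat{\mathbf w}-\mathbf w^*$. Assign the first $s$ weights to the support of $\mathbf w^*$ in the order of $|w_i^*|$, and the other weights in the order of $|v_i|$. The rearrangement inequality gives

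$$
J_\lambda(\mathbf w^*)\ge J_\lambda(\hat{\mathbf w})\ge J_\lambda(\mathbf w^*)-\sum_{j\le s}\lambda_j|v|_{(j)}+\sum_{j>s}\lambda_j|v|_{(j)} .
$$

Hence $J_\lambda(\mathbf v)\le2L\|\mathbf v\|$. Since $J_\lambda^D(\mathbf X^T\mathbf X\mathbf v)\le2$, we obtain $\gamma^2\|\mathbf v\|^2\le\|\mathbf X\mathbf v\|^2\le4L\|\mathbf v\|$. ∎

### 4.2 Testing under Unknown Correlation

Let $P_{(1)}\le\dots\le P_{(p)}$ be the two-sided p-values of a centered Gaussian vector with unit variances. Corollary 1, applied to the functions $-\sum_{j\le k}\log P_{(j)}$, gives

$$
\mathbb P\Big(\prod_{j\le k}P_{(j)}<\prod_{j\le k}\frac{jq}p\ \text{ for some }k\Big)\le q . \tag{5}
$$

So the rank truncated products of Dudbridge and Koeleman (2003) can be examined at all ranks at once, with explicit critical values and no knowledge of the correlations. The case $k=1$ is the Bonferroni test at the full level $q$.

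Closed testing (Marcus, Peritz and Gabriel, 1976; Goeman and Solari, 2011) extends this to nonzero means. Let $\mathbf Z\sim\mathcal N(\boldsymbol\theta,\Sigma)$ have unit variances. Call an index set $I$ *accepted* if it is empty or if $\mathbf Z_I\in C_\lambda$, where the weights (2) are computed with $|I|$ in place of $p$. Put $\overline V(A)=\max\{|A\cap I|:I\text{ is accepted}\}$.

**Corollary 3.** *With probability at least $1-q$, every set $A$ contains at most $\overline V(A)$ indices with $\theta_i=0$. Rejecting the indices with $\overline V(\{i\})=0$ controls the family-wise error rate at level $q$, and rejects everything that Holm's procedure rejects.*

*Proof.* By Theorem 1, the set $\{i:\theta_i=0\}$ is accepted with probability at least $1-q$. Holm's procedure is the closure of the Bonferroni tests, and each of our tests rejects whenever the corresponding Bonferroni test does. ∎

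### 4.3 The Role of Joint Normality

Normal marginals alone do not imply Theorem 1, even up to a constant. Take an integer $m\le\min\{\log_3p,\,9/(2q)\}$, and disjoint events $E_1,\dots,E_m$ of probability $2q/9$ each. On $E_l$, choose $3^l$ indices at random and draw their $R_i$ uniformly from $(3^{l-2},3^{l-1}]$. Draw all remaining $R_i$ uniformly from the part of $(0,N]$ outside these $m$ intervals.

Each $R_i$ is then uniform, so $Z_i=\pm\lambda(R_i)$ with a random sign is standard normal. On $E_l$, with $k=3^l$, the product of the $k$ smallest $R_i$ is at most $(k/3)^k<k!$. As in the derivation of (5), this forces $\mathbf Z\notin C_\lambda$. The failure probability is thus at least $2qm/9$.

## 5 CONCLUSION

We showed that the constraint set of the ODS with BH weights is a confidence region of level $1-q$ for every design with normalized columns. The same statement establishes the two-sided Gaussian Simes inequality for the convex hull of the acceptance region. Our argument uses convexity, and does not settle the inequality for the acceptance region itself. It also makes no claim about the FDR of the ODS under general designs when $\mathbf w^*\ne0$.

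## Appendix

### Properties of the Deficit

Fix a profile, $k\ge2$ and $b>k\chi(k)$, and put

$$
\kappa=T(k),\qquad a=b-k\chi(k),\qquad d=\kappa-a,\qquad h=\frac{a^2}{2k\mu(k)} .
$$

By (3), the deficit satisfies

$$
\Delta'=\mu(t)\Big(1-\frac kt\Big)+\frac1t-\frac{T(t)}{t\Delta}. \tag{6}
$$

If $b$ is not admissible, then $\Delta$ is defined and positive on all of $[t_0,\infty)$. The next two propositions bound $\Delta(k)$ from above and from below in that case.

**Proposition 1.** *If $b$ is not admissible and $\Delta(k)\ge\delta>0$, then*

$$
d^2\ge\delta^2+\frac{2h}{1+h/(6\delta)} .
$$

*Proof.* Let $\nu=k\mu(k)$ and $f=S-b\ge0$, and write $t=ke^{-\ell}$. For $\ell\ge0$, monotonicity of $\mu$ gives $b-k\chi(t)\ge a-\nu\ell$. In particular, $t\ge t_0$ whenever $\ell\le a/\nu$. For $t_0\le t\le k$ we also have

$$
\Delta(t)=d-f(t)+\int_t^k\mu(x)\Big(\frac kx-1\Big)dx\le d-f(t)+\frac{\nu\ell^2}2,
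\qquad d-f(t)\ge\Delta(k)\ge\delta .
$$

Therefore (3) implies

$$
(d-f)\,tf'\ge\frac{(a-\nu\ell)_+}{1+\nu\ell^2/(2\delta)} .
$$

Integrating with respect to $dt/t$ over $[t_0,k]$ gives

$$
\frac{d^2-\Delta(k)^2}2\ge\int_0^{a/\nu}\frac{a-\nu\ell}{1+\nu\ell^2/(2\delta)}\,d\ell\ge\frac h{1+h/(6\delta)} .
$$

The last step is Jensen's inequality. The weight $a-\nu\ell$ has total mass $h$, and the weighted mean of $\nu\ell^2/2$ is $h/6$. ∎

**Proposition 2.** *If $b$ is not admissible and $c(t)\le\bar c$ for all $t$, then*

$$
\Delta(k)^2\ge B:=\sqrt{2\pi\kappa/\bar c}-1-\frac2{3\bar c}.
$$

*Proof.* For $t\ge k$, use the variable $v=\kappa+\int_k^tT(x)\,dx/x$. Since $\kappa/k\le T(x)/x\le\mu(x)$ for $x\ge k$, we have $\kappa t/k\le v\le T(t)$. By (6),

$$
\frac{d\Delta}{dv}=c(t)\Big(1-\frac kt\Big)+\frac1{T(t)}-\frac1\Delta\le\beta(v)-\frac1\Delta,
\qquad \beta(v):=\bar c\Big(1-\frac\kappa v\Big)+\frac1v>0 .
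$$

Hence $W=(1+\Delta^2)/2\ge\Delta$ satisfies $dW/dv\le\beta W-1$. As $W$ stays positive for all $v\ge\kappa$,

$$
\frac{1+\Delta(k)^2}2\ge\int_\kappa^\infty\exp\Big(-\int_\kappa^v\beta\Big)dv=\kappa\int_0^\infty e^{-\bar c\kappa(e^x-1-x)}\,dx .
$$

Define $y\ge0$ by $y^2/2=e^x-1-x$. Differentiation shows that $\log(1+y+y^2/3)\ge y-y^2/6$, and this implies $x\ge y-y^2/6$. After an integration by parts, the last display is therefore at least

$$
\kappa\int_0^\infty\Big(y-\frac{y^2}6\Big)\bar c\kappa y\,e^{-\bar c\kappa y^2/2}\,dy=\sqrt{\frac{\pi\kappa}{2\bar c}}-\frac1{3\bar c}. \qquad ∎
$$

Taking $\delta=\sqrt B$ in Proposition 1, we conclude that $b$ is admissible whenever

$$
B\ge\frac{16}9\qquad\text{and}\qquad d^2<B+\frac{16h}{8+h}. \tag{7}
$$

### Properties of the Gaussian Profile

Let $M=\bar\Phi/\varphi$ be the Mills ratio. We have $M'=zM-1$ and $r\lambda'(r)=-M(\lambda(r))$. The representations

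$$
M(z)=\int_0^\infty e^{-zx-x^2/2}dx,\qquad zM(z)=\int_0^\infty e^{-x-x^2/(2z^2)}dx
$$

show that $M$ decreases and that $zM(z)$ increases from $0$ to $1$ on $(0,\infty)$. Moreover,

$$
\frac{d\log M(\lambda(r))}{d\log r}=1-zM(z),\qquad z=\lambda(r). \tag{8}
$$

For $N\ge10$, define

$$
\mu(r)=\begin{cases}1,&0<r\le1,\\ M(\lambda(r))/M(\lambda_1),&1\le r\le N,\\ \mu(N)\,(r/N)^{c(N)-1},&r\ge N.\end{cases} \tag{9}
$$

**Lemma 3.** *The function (9) is a profile, and $g$ is affine on $[0,\lambda_1]$. In addition:*

*(i) $c\le\pi/2$, and $\mu(r)/r$ is nonincreasing;*

*(ii) $-\chi(k)\le2\log k$ for $k=1,\dots,p$;*

*(iii) on $[1,3.5]$, $\mu$ is concave and $\mu(r)\le1+0.21(r-1)$.*

*Proof.* We have $g'(z)=1/M(\max\{z,\lambda_1\})$, which gives the claims about $g$.

By (8), the quantity $r\mu'(r)/\mu(r)$ is nondecreasing on $(0,N)$, with values in $[0,1]$. Hence $1/c(t)=\int_0^1\mu(xt)/\mu(t)\,dx$ is nonincreasing on $(0,N]$. Beyond $N$, $c$ is constant by construction. Furthermore,

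$$
M(\lambda_1)\,T(N)\ge\int_0^NM(\lambda(r))\,dr=N\sqrt{2/\pi},\qquad M(\lambda_1)\,\mu(N)=\sqrt{\pi/2}.
$$

So $1\le c(N)\le\pi/2$. This shows that $\mu$ is a profile and proves (i).

For $0\le z\le\lambda_1$ we have $1/M(z)\ge z/(\lambda_1M(\lambda_1))$. Claim (ii) follows from

$$
\log k=\int_{\lambda_k}^{\lambda_1}\frac{dz}{M(z)}\ge\frac{\lambda_1-\lambda_k}{2M(\lambda_1)}=-\frac{\chi(k)}2 .
$$

For (iii), note that on $(1,N)$ the derivative $\mu'(r)$ is a positive constant times $(1-zM(z))/\varphi(z)$, with $z=\lambda(r)$. This increases in $z$ wherever

$$
Q(z):=\frac{2z\varphi(z)}{1+2z^2}-\bar\Phi(z)
$$

is positive. Now $Q'(z)=\varphi(z)(3-2z^2)/(1+2z^2)^2$ and $Q(\infty)=0$, while $Q(0.93)>0.1763-0.1762>0$. Thus $Q>0$ on $[0.93,\infty)$.

Since $N\ge10$, we have $\lambda(3.5)\ge\bar\Phi^{-1}(0.175)>0.93$, so $\mu$ is concave on $[1,3.5]$. Finally, $\lambda_1\ge\bar\Phi^{-1}(0.05)$ gives $\mu'(1+)=1-\lambda_1M(\lambda_1)<0.203$. ∎

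### Proof of Theorem 3 for $N\ge10$

Use the profile (9), and take $b_k=k\,g(\Lambda_k/k)=\sum_{j\le k}\chi(j)$. For this threshold,

$$
a=\int_1^k\lfloor x\rfloor\frac{\mu(x)}x\,dx,\qquad d=1+\sum_{j=1}^{k-1}d_j,\qquad d_j:=\int_j^{j+1}(x-j)\frac{\mu(x)}x\,dx .
$$

**The case $k\ge3$.** Since $\mu(x)/x$ is nonincreasing, $d_j\le\frac12\int_j^{j+1}\mu(x)\,dx/x$. Equivalently, $(2j+1)d_j\le\int_j^{j+1}\mu$. The first form and Lemma 3(ii) give $d\le1+\log k$. The second form, monotonicity of $\mu$ and Chebyshev's sum inequality give

$$
d\le1+\theta_k(\kappa-1),\qquad \theta_k:=\frac1{k-1}\sum_{j=1}^{k-1}\frac1{2j+1}\le\frac{\log k}{2(k-1)} . \tag{10}
$$

Use the first bound if $k\le(\kappa+1)/2$, and (10) otherwise. As $(\log x)/(x-1)$ is decreasing, in both cases

$$
d\le1+\log\frac{\kappa+1}2 . \tag{11}
$$

We check (7) with $\bar c=\pi/2$. Since $\kappa\ge k\ge3$, we have $B>2\sqrt\kappa-1.425>16/9$. Since $k\mu(k)\le\pi\kappa/2$, we also have

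$$
h\ge\frac{(\kappa-d)^2}{\pi\kappa}\ge\eta:=\frac{8\kappa-12d}{9\pi}.
$$

It therefore suffices to prove that

$$
G(\kappa,d):=2\sqrt\kappa-1.425+\frac{16\eta}{8+\eta}-d^2>0 .
$$

On the region $d>0$, $\eta>0$, the function $G$ is jointly concave and decreasing in $d$. Direct evaluation gives:

| $(\kappa,d)$ | $(3,\,1.54)$ | $(3.5,\,1.67)$ | $(9,\,2.61)$ | $(16,\,3.31)$ | $(30,\,3.97)$ |
|---|---|---|---|---|---|
| $G$ exceeds | 0.04 | 0.07 | 0.20 | 0.11 | 1.1 |

So $G$ is positive on and below the polygonal line through these five points. If $\kappa\le30$, our pair $(\kappa,d)$ lies below this line:

- For $k=3$, Lemma 3(iii) gives $\kappa\le3.42$, and we apply (10) with $\theta_3=4/15$.
- For $k=4$, Lemma 3(i) gives $\kappa\le3.42\,(4/3)^{\pi/2}<5.4$, and we apply (10) with $\theta_4<0.2255$.
- For $k\ge5$ and $\kappa\le9$, we apply (10) with $\theta_k<1/5$.
- For $9\le\kappa\le16$ and for $16\le\kappa\le30$, we bound (11) by its tangent at $9$ and at $16$, respectively.

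If $\kappa\ge30$, then (11) gives $\eta\ge6.8$. With $\log x\le\log3+(x-3)/3$ applied to $x=\kappa^{1/4}$, it also gives

$$
d\le1+\log(0.52\kappa)\le\tfrac34+\tfrac43\kappa^{1/4}.
$$

Hence $d^2\le2\sqrt\kappa+81/16$, and $G\ge7.35-1.425-81/16>0$.

**The case $k=2$.** Suppose that $b_2$ is not admissible. By Lemma 3(iii),

$$
d\le2-\log2+0.21\big(\log2-\tfrac12\big)<1.3475,\qquad h\ge\frac{(\log2)^2}{4.84}>0.099 .
$$

Thus $d^2<1.816$, whereas the right-hand side in Proposition 1 exceeds $1.82$ for $\delta=1.275$. It follows that $\Delta(2)<1.275$.

On $[2,3.5]$, concavity of $\mu$ gives $T(t)\ge t+(\mu(t)-1)(t-1)/2$. So (6) yields

$$
\Delta'\le1-\frac1t-\frac1\Delta+\frac{\mu(t)-1}t\Big[t-2-\frac{t-1}{2\Delta}\Big].
$$

Let $H=\Delta+t/4$, so that $H(2)<1.775$. While $H\le1.775$, the bracket is at most $t-2-(t-1)/(3.55-t/2)$. This expression increases on $[2,3.5]$ and ends at $1/9$. The factor in front of the bracket lies in $[0,0.15]$. By the Cauchy–Schwarz inequality, $1/t+1/\Delta\ge(3/2)^2/H$. Therefore

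$$
H'\le\frac54+\frac1{60}-\frac{2.25}{1.775}<0 .
$$

So $H$ decreases on $[2,3.5]$, and $\Delta(3.5)<0.9$.

For $t\ge3.5$ let $\tilde H=\Delta+t/10$, so that $\tilde H(3.5)<1.25$. Put $D=\frac\pi2(1-2/t)-1/\Delta$. While $\tilde H\le1.25$, the Cauchy–Schwarz inequality gives

$$
D+\frac1t=\frac\pi2-\frac{\pi-1}t-\frac1\Delta\le\frac\pi2-\frac{\big(1+\sqrt{(\pi-1)/10}\big)^2}{1.25}<-0.13 .
$$

In particular $D<0$. From (6), $c\le\pi/2$ and $T(t)\ge t$, we get

$$
\Delta'\le\frac{T(t)}tD+\frac1t\le D+\frac1t<-0.13 .
$$

Hence $\tilde H$ decreases for all $t\ge3.5$. This contradicts $\tilde H>t/10$. ∎

### Proof of Theorem 3 for $N<10$

Here $p\le9$, and we use $\mu\equiv1$. For $2\le k\le p$, define $r_k(N)$ by

$$
\lambda(r_k(N))=\frac1k\sum_{j\le k}\lambda(j).
$$

Then $k\,g(\Lambda_k/k)=-k\log r_k(N)$.

We first show that $r_k(N)\le r_k(k)$. Let $\tilde\lambda$ be the function $\lambda$ with $N$ replaced by $k$, so that $\tilde\lambda\le\lambda$ on $[1,k]$. By (8), the ratio $\lambda'/\tilde\lambda'=M(\lambda)/M(\tilde\lambda)$ is nonincreasing there. So $-\lambda$ is an increasing concave function of $-\tilde\lambda$, and Jensen's inequality gives

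$$
r_k(N)\le r_k(k)=2k\,\bar\Phi\Big(\frac1k\sum_{j\le k}\bar\Phi^{-1}\Big(\frac j{2k}\Big)\Big).
$$

Take $b_k=-k\log\rho_k$, where $\rho_k\ge r_k(k)$ is given in the table below. Then $b_k\le k\,g(\Lambda_k/k)$. In (7) we now have $\bar c=1$, $\kappa=k$, and

$$
a=k\log(k/\rho_k),\qquad d=k-a,\qquad h=\frac{a^2}{2k},\qquad B=\sqrt{2\pi k}-\frac53>\frac{16}9 .
$$

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $r_k(k)$, to three decimals | 1.472 | 1.924 | 2.368 | 2.809 | 3.247 | 3.684 | 4.119 | 4.552 |
| $\rho_k$ | 1.48 | 1.93 | 2.37 | 2.81 | 3.25 | 3.69 | 4.12 | 4.56 |
| $d^2$ is below | 1.96 | 2.82 | 3.64 | 4.49 | 5.39 | 6.35 | 7.25 | 8.30 |
| $B+16h/(8+h)$ exceeds | 2.05 | 3.23 | 4.37 | 5.44 | 6.44 | 7.39 | 8.30 | 9.15 |

Condition (7) holds in every column, so all these thresholds are admissible. ∎
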